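# Capacity Constrained Influence Maximization When the Capacities Are Unknown

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In capacity constrained influence maximization (CIM), a platform recommends $k$ friends to each initial adopter so that a promotion spreads as far as possible. The formulation assumes that the platform knows how many friends each adopter will invite. In practice it shows a ranked list, and the adopter decides where to stop. We ask how much of the optimal spread fixed lists can retain when every capacity is known only up to a factor $\rho$. The polynomial-time answer is an explicit function $\alpha(\rho)$, with $\alpha(1)=1-1/e$ and $\alpha(\rho)\sim 2/\sqrt\rho$. Under the independent cascade (IC) and linear threshold models, our algorithm TokenRank outputs random lists whose expected spread is at least $(1-\epsilon)\alpha(\rho)$ times the optimum, for every fixed capacity vector in the range. Under IC, for every fixed integer range $[k,K]$ with $\rho=K/k$, no polynomial-time algorithm achieves $\alpha(\rho)+\epsilon$ unless NP = RP. Even unlimited computation cannot guarantee more than $2/(1+\sqrt\rho)$. We also treat arbitrarily correlated random capacities that share a finitely supported rational law $X$. There the threshold under IC is $1-\mathbb E[e^{-X/\mathbb EX}]$, again unless NP = RP.

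## 1 INTRODUCTION

Given a social network, a set of *active participants* (APs), and an integer $k$, the CIM problem of Zhang et al. [17] selects at most $k$ friends of each AP so that the cascade started by all selected friends is largest. The problem comes from online games, where a player has time for only a few invitations. Zhang et al. gave $1/2$-approximate greedy algorithms, including the round-robin algorithm RR-Greedy. For known capacities the approximability under IC is settled: the ratio $1-1/e-\epsilon$ is attainable [6], also by scalable algorithms [13], and $1-1/e$ cannot be beaten [9].

However, a capacity belongs to the user, and the platform learns it only after the recommendation is shown. In the event studied in [17], lists held up to 40 friends, and about four fifths of the invited friends came from the first 20 positions. A friend placed low on one list may never be invited, although another AP would have had time for that friend. This suggests the following question.

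> If each AP invites an unknown prefix of its list, how well can the lists compete with a platform that knows all the prefix lengths?

With one AP, the greedy order is $(1-1/e)$-approximate at every length [16]. With many APs, the best division of friends among them depends on who turns out to have time, and we show that a further loss is unavoidable.

Suppose that each capacity is known up to a factor $\rho$. For $\rho>1$, let

$$\alpha(\rho)=\min_{1\le\mu\le\rho}\frac{(\rho-\mu)(1-e^{-1/\mu})+(\mu-1)(1-e^{-\rho/\mu})}{\rho-1},\qquad \beta(\rho)=\frac{2}{1+\sqrt\rho},\tag{1}$$

and let $\alpha(1)=1-1/e$ and $\beta(1)=1$. We prove that $\alpha$ is the polynomial-time threshold under IC unless NP = RP, and that $\beta$ bounds all algorithms. Table 1 shows that the two approach each other quickly. For wide ranges, almost all of the loss is therefore due to missing information.

**Table 1: The two bounds, rounded to three decimals.**

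| $\rho$ | 1 | 2 | 4 | 10 | 20 | 40 |
|---|---|---|---|---|---|---|
| $\alpha(\rho)$ | 0.632 | 0.610 | 0.550 | 0.434 | 0.343 | 0.262 |
| $\beta(\rho)$ | 1 | 0.828 | 0.667 | 0.481 | 0.365 | 0.273 |

Our contributions are as follows.

- We formulate CIM with unknown capacities, in a worst-case version and in a version with arbitrarily correlated random capacities. (Section 3)
- Given exact spreads, we show that the worst-case ratio of RR-Greedy on a common range is $(\sqrt2-o(1))/\sqrt\rho$. For random capacities with a common law $X$, its ratio is at least $1-\mathbb E[e^{-X/\mathbb EX}]-1/(2e\,\mathbb EX)$, and a linear program replaces the last term by any $\epsilon>0$. (Section 4)
- We design TokenRank, which attains $(1-\epsilon)\alpha(\rho)$ in expectation for each capacity vector in the range. As $\rho$ grows, this improves on RR-Greedy by a factor approaching $\sqrt2$. (Section 5)
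- We prove matching hardness for both versions under IC, assuming NP $\ne$ RP. We also prove the unconditional bound $\beta(\rho)$, which is exact when seeds influence nobody else. (Section 6)

## 2 PRELIMINARIES

### 2.1 Spread and Capacities

We follow the notation of [17]. Let $G$ be a directed graph with $n$ nodes and let $A$ be the set of APs. The other $n_p$ nodes are *passive* and induce the graph $P$. The *friends* of $u\in A$ are its passive out-neighbors. They form a set $C_u$, which we assume is nonempty.

For a set $S$ of passive nodes, the *spread* $\sigma(S)$ is the expected number of nodes that $S$ activates in $P$, including $S$ itself. The diffusion model is independent cascade (IC) or linear threshold (LT). In both, $\sigma$ is non-decreasing and submodular [15]. For a vector $\kappa=(\kappa_u)_{u\in A}$ of positive integers, let

$$\mathrm{OPT}(\kappa)=\max\Big\{\sigma\Big(\bigcup_u O_u\Big): O_u\subseteq C_u,\ |O_u|\le\kappa_u\Big\}.$$

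CIM is the case $\kappa_u=k$ for all $u$. Note that $\mathrm{OPT}(\kappa)\ge1$.

### 2.2 Influence Estimation

In both models one can sample, in linear time, a *reverse-reachable set* (RR set) $R$ such that $\sigma(S)=n_p\Pr[R\cap S\neq\emptyset]$ for every $S$ [5, 15]. Given $\theta$ independent RR sets, let $\Lambda(S)$ be the number of them that $S$ intersects. Then $\hat\sigma=n_p\Lambda/\theta$ is an unbiased estimate of $\sigma$. We write $\mathrm{OPT}_\Lambda(\kappa)$ for the optimum with $\Lambda$ in place of $\sigma$.

## 3 THE OBLIVIOUS CIM PROBLEM

### 3.1 Motivating Insight

A natural policy is to solve CIM for the largest possible capacity and then sort each AP's seeds. This can lose a factor of $\rho$, even with an exact solver and the best sorting rule.

To see this, let $K$ APs share $K$ friends, each of whom surely activates $N$ private followers. Give every AP except the first $K$ further private friends with no followers. For capacity $K$, the unique optimum selects all $K^2$ friends, so all shared friends go to the first AP. If every capacity is actually 1, the spread is $N+K$, while the optimum is $K(N+1)$. The ratio tends to $1/K$ as $N$ grows.

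Thus overlapping recommendations, which are wasteful when capacities are known, can be valuable when they are not.

### 3.2 Problem Formulation

A *profile* $\pi$ gives each AP $u$ an ordered list of distinct members of $C_u$. Under capacities $\kappa$, AP $u$ invites the first $\kappa_u$ entries, or the whole list if it is shorter. Let $S(\pi,\kappa)$ be the set of invited nodes. Profiles may be random, and capacities never depend on that randomness.

**Problem 1 (Oblivious CIM).** We are given integers $1\le k_u\le n$ and a number $\rho\ge1$. An integer vector $\kappa$ is *admissible* if $k_u\le\kappa_u\le\rho k_u$ for all $u$. A random profile is *$c$-robust* if
$$\mathbb E\,\sigma(S(\pi,\kappa))\ge c\cdot\mathrm{OPT}(\kappa)\quad\text{for every admissible }\kappa.$$
The goal is to make $c$ as large as possible.

We write $\mathbf k=(k_u)$. The *common range $[k,K]$* is the case in which all $k_u$ equal $k$ and $\rho=K/k$ for an integer $K\ge k$.

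**Problem 2 (CIM with random capacities).** The vector $\kappa$ is random with finite support, and its coordinates may be arbitrarily correlated. A profile is *$c$-competitive* if $\mathbb E\,\sigma(S(\pi,\kappa))\ge c\cdot\mathbb E\,\mathrm{OPT}(\kappa)$.

For a positive random variable $X$ with finite support, define
$$h(x)=1-e^{-x},\qquad r(X)=\mathbb E\,h(X/\mathbb EX).$$
Eq. (1) says that $\alpha(\rho)$ is the minimum of $r(X)$ over all $X$ supported on $\{1,\rho\}$. In particular, $\alpha(\rho)\le h(1)$. All proofs appear in Appendix A.

**Lemma 3.1.** *For every $\rho\ge1$,*
$$\frac{2\sqrt\rho}{(1+\sqrt\rho)^2}\le\alpha(\rho)\le\beta(\rho).$$
*Moreover, $\beta(\rho)$ is the minimum of $\mathbb E\min(X/\mathbb EX,1)$ over all $X$ with values in $[1,\rho]$. The minimum is attained by some $X$ supported on $\{1,\rho\}$.*

## 4 GREEDY AND SAMPLING ALGORITHMS

### 4.1 RR-Greedy

RR-Greedy [17] works in rounds. In each round the APs take turns. Each appends the friend, not yet on its own list, of largest marginal gain with respect to all nodes listed so far. We run it until all friends are listed, so it needs no information about capacities. In this subsection it has an oracle for $\sigma$.

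**Theorem 4.1.** *On a common range $[k,K]$, RR-Greedy is $\big(2+\sqrt{\rho/2}\big)^{-1}$-robust. For every such range, there is an IC instance with two APs on which it is not $\sqrt{2/\rho}$-robust.*

**Theorem 4.2.** *If every $\kappa_u$ has the same law $X$, with mean $\mu$, then RR-Greedy is $c$-competitive for*
$$c=1-\mathbb E\big[(1+1/\mu)^{-X}\big]\ \ge\ r(X)-\frac1{2e\mu}.$$

### 4.2 Sampled Lists

Our other algorithms draw their lists at random. Let $z_u=(z_{u,v})_{v\in C_u}$ be a probability distribution for each AP $u$, and write $z_u(R)=\sum_{v\in R\cap C_u}z_{u,v}$. The procedure $\mathrm{Sample}(z)$ builds the list of each $u$ independently, by sampling without replacement with probabilities proportional to $z_u$.

**Lemma 4.3.** *If $\pi=\mathrm{Sample}(z)$, then for every fixed $\kappa$ and every node set $R$,*
$$\Pr[S(\pi,\kappa)\cap R\ne\emptyset]\ge h\Big(\sum_u\kappa_uz_u(R)\Big).$$

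For random capacities, it suffices to choose $z$ by the standard coverage linear program, with each capacity replaced by its mean.

**Theorem 4.4.** *Under IC or LT, let $X_u$ be the law of $\kappa_u$. Given the network and only the means $\mathbb EX_u$, a $(\min_u r(X_u)-\epsilon)$-competitive random profile can be computed in time polynomial in the input size and $1/\epsilon$.*

## 5 AN OPTIMAL ROBUST ALGORITHM

In Problem 1 there are no means to put into a linear program, and one choice of $z$ must serve exponentially many capacity vectors. We find it by local search on a single potential function.

### 5.1 Main Idea

Call $\lambda_R=\sum_uk_uz_u(R)$ the *load* of an RR set $R$. Under any admissible $\kappa$, the argument of $h$ in Lemma 4.3 lies in $[\lambda_R,\rho\lambda_R]$. We bound $h$ from below on this whole interval by one line, and use its slope to weight $R$. The resulting bound is linear in $\kappa$, so it splits into one term per AP. Each AP can then optimize its own term without knowing any capacity.

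Fix $\eta\in(0,1)$ and $a=(1-\eta)\alpha(\rho)$. When $h(\lambda)<a$, we use the line through $(\lambda,h(\lambda))$ and $(1,a)$. Its slope divided by $a$ is the weight

$$y(\lambda)=\begin{cases}\dfrac{a-h(\lambda)}{a(1-\lambda)}&\text{if }h(\lambda)<a,\\[2mm]0&\text{otherwise.}\end{cases}\tag{2}$$

**Lemma 5.1.** *The function $y:[0,\infty)\to[0,1]$ is non-increasing, vanishes on $[1,\infty)$, and is $L$-Lipschitz for $L=2/(a\eta)$. For all $\lambda\ge0$ and $x\in[\lambda,\rho\lambda]$,*
$$h(x)\ge a\,\big(1-y(\lambda)+y(\lambda)\,x\big).\tag{3}$$

### 5.2 TokenRank

Algorithm 1 represents $z_u$ by $Mk_u$ tokens placed on the friends of $u$. If $n_R$ tokens lie on nodes of $R$, then $\lambda_R=n_R/M$. The *score* of a node is
$$s(v)=\sum_{R\ni v}y(n_R/M).$$

**Algorithm 1:** TokenRank $(G,A,\mathbf k,\rho,\epsilon)$

1. Set $\eta=\epsilon/5$, $a=(1-\eta)\alpha(\rho)$, $M=\lceil8\rho/(a\eta^2)\rceil$, $B=M\sum_uk_u$, and $T=\lceil4\rho B/\eta\rceil$.
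2. Generate $\theta$ RR sets, with $\theta$ as in Eq. (4).
3. Give each AP $u$ a total of $Mk_u$ tokens, placed arbitrarily on $C_u$.
4. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$.
5. Repeat $\tau$ times: remove a uniformly random token, and put it back on a friend of its owner whose score, after the removal, is largest.
6. Let $z_{u,v}$ be the fraction of the tokens of $u$ that lie on $v$. Return $\mathrm{Sample}(z)$.

**One certificate for all capacities.** Define the *gap* of a token placement by
$$\Gamma=\sum_uk_u(s_u^*-\bar s_u),\qquad s_u^*=\max_{v\in C_u}s(v),\qquad\bar s_u=\sum_vz_{u,v}s(v).$$

**Lemma 5.2.** *Fix the RR sets and a token placement, and let $\pi=\mathrm{Sample}(z)$. For every admissible $\kappa$,*
$$\mathbb E\,\Lambda(S(\pi,\kappa))\ge a\,\big(\mathrm{OPT}_\Lambda(\kappa)-\rho\,\Gamma\big).$$

**Bounding the gap.** The moves in Line 5 make the gap small on average.

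**Lemma 5.3.** *For any fixed RR sets, the placement in Line 6 satisfies $\rho\,\mathbb E\Gamma\le\eta\,\mathrm{OPT}_\Lambda(\mathbf k)$.*

**The overall guarantee.** Let $\chi\ge1$ be any lower bound on $\mathrm{OPT}(\mathbf k)$, such as $\chi=1$. Set
$$\theta=\left\lceil\frac{6\rho\,n_p\ln(2N_0/\eta)}{\eta^2a^2\chi}\right\rceil,\qquad N_0=\prod_u(|C_u|+1)^{\lfloor\rho k_u\rfloor}.\tag{4}$$

**Theorem 5.4.** *Under IC or LT, for every $\rho\ge1$ and $\epsilon\in(0,1)$, the output of TokenRank is $(1-\epsilon)\alpha(\rho)$-robust. The algorithm runs in time polynomial in $n$, $\rho$ and $1/\epsilon$. It evaluates $O\big(\rho^{5/2}\epsilon^{-3}\sum_uk_u|C_u|\big)$ scores in expectation.*

A score costs one pass over the RR sets containing the node, as does a marginal coverage. For fixed $\rho$ and $\epsilon$, the number of evaluations therefore has the same order as the $O(k\sum_u|C_u|)$ used by $k$ rounds of RR-Greedy.

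## 6 LOWER BOUNDS

### 6.1 Main Idea

We place APs and copies of a coverage instance at the points of a high-dimensional grid. An AP can reach any point that differs from its own in at most one coordinate. Capacities depend on a single hidden coordinate.

A platform that knows this coordinate can even out the capacity along it. A fixed list entry, however, rarely points in the hidden direction. Hence almost every invitation lands at a point whose APs have the same capacity as the inviter, and the imbalance remains.

Formally, let $X$ be uniform on a sequence $c_0,\dots,c_{q-1}$ of positive integers, with mean $\mu$. Every finitely supported law on the positive integers with rational probabilities has this form. Let $(U,\mathcal F)$ be a set system, and let $t$ and $D$ be positive integers. The *lift* is defined as follows.

- Each point $p\in\mathbb Z_q^D$ holds $qt$ APs and $q\mu$ disjoint copies of $(U,\mathcal F)$, called *blocks*.
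- The friends of an AP at $p$ are the sets of all blocks at points within Hamming distance one of $p$.
- A *scenario* is a uniformly random pair $(i,j)\in\{1,\dots,D\}\times\mathbb Z_q$. In it, every AP at $p$ has capacity $c_{(p_i+j)\bmod q}$.

Every capacity thus has law $X$. An element is *covered* if it belongs to an invited set.

**Lemma 6.1.**

*(i) If $t$ sets of $\mathcal F$ cover $U$, then in every scenario some feasible selection covers all elements of all blocks.*

*(ii) Let $\varphi$ be non-decreasing, concave and 1-Lipschitz on $[0,\infty)$. Suppose that, for every integer $x\ge0$, any $x$ sets of $\mathcal F$ cover at most a fraction $\varphi(x/t)+\delta$ of $U$. Then, for every profile, the expected fraction of covered elements is at most $\mathbb E\,\varphi(X/\mu)+\delta+1/D$.*

### 6.2 Consequences

Lifting a one-element set system gives a bound that needs no complexity assumption.

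**Theorem 6.2.** *For every common range $[k,K]$ and every $\epsilon>0$, there is an instance with no edges between passive nodes on which no random profile is $(\beta(\rho)+\epsilon)$-robust. Conversely, every instance of Problem 1 with no edges between passive nodes has a $\beta(\rho)$-robust random profile.*

For the computational bound we lift Feige's set systems [9], in the form given by Feige, Lovász and Tetali.

**Proposition 6.3 ([9, 10]).** *For all constants $c,\delta>0$, it is NP-hard, given a set system $(U,\mathcal F)$ and an integer $t$, to distinguish between the following cases.*

- *Yes: some $t$ sets cover $U$.*
- *No: for every $1\le x\le ct$, any $x$ sets cover at most a fraction $1-(1-1/t)^x+\delta$ of $U$.*

**Theorem 6.4.** *Assume NP $\ne$ RP, fix $\epsilon>0$, and consider directed IC instances in which all edge probabilities are 1.*

*(i) Fix a finitely supported law $X$ on the positive integers with rational probabilities. No randomized polynomial-time algorithm is $(r(X)+\epsilon)$-competitive on all instances in which every capacity has law $X$. This holds even if the joint distribution is given explicitly.*

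*(ii) Fix a common range $[k,K]$. No randomized polynomial-time algorithm is $(\alpha(K/k)+\epsilon)$-robust on all instances.*

Hence, under IC, Theorem 5.4 is optimal for every common range, and Theorem 4.4 is optimal for every such law.

## 7 ADDITIONAL RELATED WORKS

The closest earlier model is the oblivious client–server assignment of Awerbuch et al. [4]. In our terms it has no propagation and capacities in $\{0,1\}$, so no finite $\rho$ applies. They prove a lower bound polynomial in the size of the graph, and bounds that are tight in terms of the optimal throughput. Our lift shares their principle that an oblivious agent cannot tell which of its edges will be useful.

Unknown budgets have been studied for a single knapsack, with additive [8] and submodular [14] objectives. Asadpour et al. [3] rank products for a user of random patience and compete with the best *ranking*. We coordinate many lists and compete with the best selection for the *realized capacities*. Agrawal et al. [2] study stochastic optimization with known marginals and arbitrary correlation.

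Several of our tools are established. Theorem 4.2 adapts the greedy recurrence of Nemhauser et al. [16]. Interleaved greedy selection for known partition constraints is studied by Chen et al. [7], and we claim no novelty for the constant-capacity case. The linear program in Theorem 4.4 is the usual coverage relaxation [1]. Weighting an element by how often it is already covered is the idea behind the covering games of Gairing [12] and the non-oblivious local search of Filmus and Ward [11]. The new ingredients here are the weight (2), which certifies a whole interval of capacities, and the lift that matches it.

## 8 CONCLUSIONS

For capacities in a common range of ratio $\rho$, we determined the polynomial-time threshold of CIM under IC, assuming NP $\ne$ RP. It is $\alpha(\rho)\sim2/\sqrt\rho$, and the leading constant is optimal even with unlimited computation.

Three questions remain. With propagation and unlimited computation, we only place the best ratio between $\alpha(\rho)$ and $\beta(\rho)$. Our computational lower bound does not cover LT. Finally, the lift uses correlated capacities and exponentially many APs in $D$, so independent capacities or few APs may allow better ratios.

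## A APPENDIX

### A.1 Proofs for Sections 3 and 4

**Proof of Lemma 3.1.** The case $\rho=1$ is immediate, so let $\rho>1$. Among laws on $[1,\rho]$ with mean $\mu$, the expectation of a concave function is smallest for the law on $\{1,\rho\}$. For that law,
$$\mathbb E\min(X/\mu,1)=\frac{\rho/\mu+\mu-2}{\rho-1}.$$
This is minimized at $\mu=\sqrt\rho$, with value $\beta(\rho)$. Since $h(x)\le\min(x,1)$, we get $\alpha(\rho)\le\beta(\rho)$.

Since $h(x)\ge x/(1+x)$, the expression minimized in Eq. (1) is at least
$$\frac1{\rho-1}\left(\frac{\rho-\mu}{\mu+1}+\frac{(\mu-1)\rho}{\mu+\rho}\right)=\frac{\mu^2+\rho}{\mu^2+\rho+\mu(1+\rho)}.$$
The lower bound now follows from $\mu\le(\mu^2+\rho)/(2\sqrt\rho)$. □

For the next two proofs, let $g_{u,j}$ be the marginal gain of the $j$-th entry of $u$ when RR-Greedy appends it, with $g_{u,j}=0$ for $j>|C_u|$. Let $F_j=\sum_u\sum_{i\le j}g_{u,i}$ be the spread after $j$ rounds. By submodularity and the greedy rule, $g_{u,j}$ is non-increasing in $j$. Moreover, for every $\kappa$,
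$$\sigma(S(\pi,\kappa))\ge\sum_u\sum_{j\le\kappa_u}g_{u,j},\tag{5}$$
$$\mathrm{OPT}(\kappa)\le F_j+\sum_u\kappa_ug_{u,j}\qquad(j\ge1).\tag{6}$$
For Eq. (5), add the invited entries in their original order. Each gains at least as much as it did originally. For Eq. (6), after round $j$ every $v\in C_u$ has marginal gain at most $g_{u,j}$, because it is either on the list of $u$ or was available to $u$ in that round.

**Proof of Theorem 4.1.** Let $J=\lceil\sqrt{2kK}\rceil$ and $b_{u,\ell}=g_{u,\ell}-g_{u,\ell+1}\ge0$. The right side of Eq. (5) equals $\sum_{u,\ell}b_{u,\ell}\min(\ell,\kappa_u)$. Averaging Eq. (6) over $j=1,\dots,J$ gives
$$\mathrm{OPT}(\kappa)\le\sum_{u,\ell}b_{u,\ell}\left[\frac1J\sum_{j=1}^J\min(j,\ell)+\kappa_u\frac{\min(\ell,J)}J\right].$$
The bracket is at most $\ell\,(1+K/J)$, and also at most $\kappa_u\big(1+(J+1)/(2k)\big)$. Both factors in parentheses are at most $2+\sqrt{\rho/2}$. This proves the guarantee.

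For the second claim, take a $J\times K$ grid with $N$ nodes in each cell, and let all edge probabilities be 1. The first AP has $J$ friends, each pointing to all nodes of one row. The second AP has $K$ friends, each pointing to all nodes of one column. It also has friends $v_1,\dots,v_K$, where $v_j$ has $(J-j)_+N+1$ private followers.

After the first AP's turn in round $j\le K$, a column has gain $(J-j)_+N+1$, and $v_j$ has gain one larger. Thus the second list begins with $v_1,\dots,v_K$, up to ties among them. For $\kappa=(k,K)$ the spread is at most $k(KN+1)+NJ(J-1)/2+2K$, while the columns achieve at least $JKN$. As $N\to\infty$, the ratio of these bounds tends to
$$\frac kJ+\frac{J-1}{2K}<\sqrt{2/\rho}.\qquad\square$$

**Proof of Theorem 4.2.** Let $W=\mathbb E\,\mathrm{OPT}(\kappa)$. Taking expectations in Eq. (6) gives $W\le F_j+\mu(F_j-F_{j-1})$. By induction, $W-F_j\le(1+1/\mu)^{-j}W$. By Eq. (5), the expected spread is at least
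$$\sum_j\Pr[X\ge j]\,(F_j-F_{j-1})=\mathbb EF_X\ge\big(1-\mathbb E[(1+1/\mu)^{-X}]\big)W.$$
Finally, $\gamma=\ln(1+1/\mu)$ lies between $1/(\mu+\frac12)$ and $1/\mu$. Hence
$$e^{-\gamma X}-e^{-X/\mu}\le(1/\mu-\gamma)Xe^{-\gamma X}\le\frac{1/\mu-\gamma}{e\gamma}\le\frac1{2e\mu}.\qquad\square$$

**Proof of Lemma 4.3.** The list of $u$ is distributed as the order of first appearances in an infinite sequence of independent draws from $z_u$. Its first $\kappa_u$ entries therefore include the first $\kappa_u$ draws. So $R$ is missed with probability at most $\prod_u(1-z_u(R))^{\kappa_u}\le\exp(-\sum_u\kappa_uz_u(R))$. □

**Proof of Theorem 4.4.** Let $\mu_u=\mathbb EX_u$, $r=\min_ur(X_u)$ and $\eta=\epsilon/3$. We may assume $\epsilon<r$. Generate $\lceil n_p^2\eta^{-2}\ln(2^{n_p+1}/\eta)\rceil$ RR sets. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ we have $|\hat\sigma(S)-\sigma(S)|\le\eta$ for all $S$.

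By linear programming, find distributions $z_u$ that maximize
$$\sum_R\min\Big(1,\sum_u\mu_uz_u(R)\Big),$$
and return $\mathrm{Sample}(z)$.

The maximum is at least $\mathbb E\,\mathrm{OPT}_\Lambda(\kappa)$. Indeed, let $(O_u)$ be optimal for $\Lambda$ and the random $\kappa$. For each $u$, the numbers $\Pr[v\in O_u]/\mu_u$ sum to at most 1, so they can be increased to a distribution. By a union bound, the term for $R$ is then at least the probability that $\bigcup_uO_u$ intersects $R$.

Now fix $R$ and the computed $z$. Put $Z=\sum_u\mu_uz_u(R)$ and $w_u=\mu_uz_u(R)/\max(1,Z)$, so that $\sum_uw_u=\min(1,Z)$. Since $h$ is increasing and concave with $h(0)=0$,
$$h\Big(\sum_u\kappa_uz_u(R)\Big)\ge h\Big(\sum_uw_u\frac{\kappa_u}{\mu_u}\Big)\ge\sum_uw_u\,h(\kappa_u/\mu_u).$$
The right side has expectation at least $r\min(1,Z)$, whatever the correlations. Summing over $R$ and applying Lemma 4.3 shows that the profile is $r$-competitive for $\Lambda$. As $\mathrm{OPT}\ge1$, its ratio for $\sigma$ is at least $(1-\eta)(r-2\eta)\ge r-\epsilon$. □

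### A.2 Proofs for Section 5

**Proof of Lemma 5.1.** Define $\lambda_0$ by $h(\lambda_0)=a$. Since $a\le(1-\eta)h(1)$ and $h$ is increasing and 1-Lipschitz, we have $1-\lambda_0\ge h(1)-a\ge\eta/2$. The function $y$ is continuous, equals 1 at 0, and vanishes on $[\lambda_0,\infty)$. For $\lambda<\lambda_0$,
$$-y'(\lambda)=\frac{h(\lambda)+h'(\lambda)(1-\lambda)-a}{a(1-\lambda)^2}.$$
By concavity, the numerator is at least $h(1)-a>0$. Since $h(\lambda)<a$ and $h'\le1$, it is at most $1-\lambda$. Hence $0<-y'(\lambda)\le1/(a(1-\lambda_0))\le L$, which proves the first sentence.

For $\lambda\ge\lambda_0$, Eq. (3) reads $h(x)\ge a$, which holds because $x\ge\lambda_0$.

For $\lambda<\lambda_0$, let $\ell(x)$ be the right side of Eq. (3). It is affine, with $\ell(\lambda)=h(\lambda)$ and $\ell(1)=a$. Since $h-\ell$ is concave and vanishes at $\lambda$, it suffices to find a point $x\ge\rho\lambda$ with $h(x)\ge\ell(x)$.

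If $\rho\lambda\le1$, take $x=1$. Otherwise, choose $p\in(0,1)$ with $(1-p)\lambda+p\rho\lambda=1$. The variable that equals $\rho$ with probability $p$, and 1 otherwise, has mean $1/\lambda$. By the definition of $\alpha$,
$$(1-p)h(\lambda)+p\,h(\rho\lambda)\ge\alpha(\rho)\ge a=(1-p)\ell(\lambda)+p\,\ell(\rho\lambda).$$
Thus $h(\rho\lambda)\ge\ell(\rho\lambda)$. □

**Proof of Lemma 5.2.** Write $y_R=y(\lambda_R)$ and $x_R=\sum_u\kappa_uz_u(R)$, so that $x_R\in[\lambda_R,\rho\lambda_R]$. Since $y_R\in[0,1]$, every node set $O$ satisfies
$$\mathbf 1[O\cap R\ne\emptyset]\le1-y_R+y_R|O\cap R|.$$
Summing over $R$ for an optimal $O$ gives
$$\mathrm{OPT}_\Lambda(\kappa)\le\sum_R(1-y_R)+\sum_u\kappa_us_u^*.$$
Because $s_u^*\ge\bar s_u$ and $\kappa_u\le\rho k_u$,
$$\sum_u\kappa_us_u^*\le\sum_u\kappa_u\bar s_u+\rho\Gamma=\sum_Ry_Rx_R+\rho\Gamma.$$
Eq. (3) now yields $a(\mathrm{OPT}_\Lambda(\kappa)-\rho\Gamma)\le\sum_Rh(x_R)$, and Lemma 4.3 finishes the proof. □

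**Proof of Lemma 5.3.** Let $W=\mathrm{OPT}_\Lambda(\mathbf k)$. For every placement, Lemma 4.3 with $\kappa=\mathbf k$ gives $\sum_Rh(\lambda_R)\le W$. Since $h(x)\ge\frac12\min(x,1)$,
$$\sum_R\min(\lambda_R,1)\le2W.\tag{7}$$
Define the potential
$$\Phi=\sum_R\sum_{j=0}^{n_R-1}y(j/M).$$
By Lemma 5.1 and Eq. (7), $0\le\Phi\le\sum_R\min(n_R,M)\le2MW$.

Consider one step, with all quantities evaluated before it. For $n_R\ge1$, put $\Delta_R=y((n_R-1)/M)-y(n_R/M)$, and put $\Delta_R=0$ otherwise. Removing a token of $u$ from $v$ lowers $\Phi$ by $s(v)+\sum_{R\ni v}\Delta_R$. The removal lowers no score, so putting the token back raises $\Phi$ by at least $s_u^*$. Averaged over the $B$ tokens, the increase of $\Phi$ is at least
$$\frac1B\Big(M\Gamma-\sum_Rn_R\Delta_R\Big).$$
We have $\Delta_R\le L/M$, and $\Delta_R=0$ when $n_R>M$. Eq. (7) therefore gives $\sum_Rn_R\Delta_R\le2LW$.

Let $\Gamma_i$ be the gap after $i$ steps. Summing the expected increases over $T$ steps and using $0\le\Phi\le2MW$, we obtain
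$$\frac1T\sum_{i=0}^{T-1}\mathbb E\Gamma_i\le\frac{2LW}M+\frac{2BW}T\le\frac{\eta W}{2\rho}+\frac{\eta W}{2\rho}.$$
The left side equals $\mathbb E\Gamma_\tau$. □

**Proof of Theorem 5.4.** Let $W_0=\mathrm{OPT}(\mathbf k)$. At most $N_0$ seed sets are feasible for some admissible vector. Each such set $S$ is a union of $\lceil\rho\rceil\le2\rho$ sets feasible for $\mathbf k$, so $\sigma(S)\le2\rho W_0$. Thus $\Lambda(S)$ is binomial with mean at most $\nu=2\rho\theta W_0/n_p$.

Put $\xi=\eta a\theta W_0/n_p\le\nu$. By Bernstein's inequality and Eq. (4),
$$\Pr\big[|\Lambda(S)-\mathbb E\Lambda(S)|\ge\xi\big]\le2\exp\Big(-\frac{\xi^2}{3\nu}\Big)=2\exp\Big(-\frac{\eta^2a^2\theta W_0}{6\rho n_p}\Big)\le\frac\eta{N_0}.$$
So, with probability at least $1-\eta$, all these sets satisfy $|\hat\sigma(S)-\sigma(S)|\le\eta aW_0$.

Fix such RR sets and an admissible $\kappa$. Both optima are non-decreasing in the capacities. Lemmas 5.2 and 5.3 thus give $\mathbb E\Lambda(S(\pi,\kappa))\ge a(1-\eta)\mathrm{OPT}_\Lambda(\kappa)$, and hence
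$$\mathbb E\,\sigma(S(\pi,\kappa))\ge a(1-\eta)\big(\mathrm{OPT}(\kappa)-\eta aW_0\big)-\eta aW_0\ge a(1-3\eta)\,\mathrm{OPT}(\kappa).$$
Accounting for the failure probability, the ratio is at least $(1-\eta)^2(1-3\eta)\alpha(\rho)\ge(1-\epsilon)\alpha(\rho)$.

By Lemma 3.1, $1/a=O(\sqrt\rho)$, so $M=O(\rho^{3/2}\epsilon^{-2})$. In expectation, AP $u$ moves at most $TMk_u/B=O(\rho^{5/2}\epsilon^{-3}k_u)$ times, and each move evaluates $|C_u|$ scores. Finally, $\theta$ and $T$ are polynomial in $n$, $\rho$ and $1/\epsilon$. □

*Remark.* Exact real arithmetic is not needed. Rounding each $y(j/M)$ up to a multiple of $1/M$ replaces $L$ by $L+1$ and weakens Eq. (3) by a factor of at most $1+\rho/M$. Rescaling $\epsilon$ absorbs both changes.

### A.3 Proofs for Section 6

**Proof of Lemma 6.1.** (i) In scenario $(i,j)$, partition $\mathbb Z_q^D$ into lines parallel to axis $i$. A line holds $q^2\mu$ blocks, and its APs have total capacity $qt\sum_\ell c_\ell=q^2\mu t$. Every set of these blocks is a friend of every AP on the line. The APs can therefore select $t$ covering sets in each block.

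(ii) Fix a profile. For a block $Q$ and an integer $c$, let $n_Q(c)$ count the entries in the first $c$ positions of all lists that are sets of $Q$. There are $t/\mu$ APs per block, so
$$\operatorname{avg}_Q\,n_Q(c)\le ct/\mu.\tag{8}$$

Say that an entry *crosses* $i$ if the points of its AP and of its block differ in coordinate $i$. In scenario $(i,j)$, let $e_Q$ count the invited entries in $Q$ that cross $i$.

An entry in position $\ell$ crosses at most one coordinate. Given $i$, it is invited with probability $\Pr[X\ge\ell]$. Each AP therefore has at most $\mu/D$ invited crossing entries in expectation, and
$$\operatorname{avg}_Q\,\mathbb E\,e_Q\le t/D.\tag{9}$$

Let $Q$ lie at $p$. An entry in $Q$ that does not cross $i$ belongs to an AP of capacity $c_{(p_i+j)\bmod q}$. So at most $n_Q(c_{(p_i+j)\bmod q})+e_Q$ sets of $Q$ are invited, and the argument of $n_Q$ has law $X$. Since $\varphi$ is non-decreasing and 1-Lipschitz, the expected covered fraction of $Q$ is at most
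$$\mathbb E\,\varphi\big(n_Q(X)/t\big)+\mathbb E\,e_Q/t+\delta.$$
Now average over $Q$. For each value of $X$, Jensen's inequality and Eq. (8) bound the average of $\varphi(n_Q(X)/t)$ by $\varphi(X/\mu)$. Eq. (9) bounds the average of the second term by $1/D$. □

**Proof of Theorem 6.2.** By Lemma 3.1 and continuity, some law $X$ on $\{k,K\}$ with rational probabilities has $\mathbb E\min(X/\mu,1)<\beta(\rho)+\epsilon/2$. Lift the system that has one element and one set, with $t=1$ and $D\ge2/\epsilon$. Represent each block by one passive node, so that the spread equals the number of covered elements.

By Lemma 6.1(i), the optimum covers all elements in every scenario. By part (ii), with $\varphi(x)=\min(x,1)$ and $\delta=0$, every profile covers an expected fraction below $\beta(\rho)+\epsilon$. Hence every random profile fails in some scenario.

For the converse, we have $\sigma(S)=|S|$. Apply the minimax theorem to the finite game with payoff $|S(\pi,\kappa)|-\beta(\rho)\mathrm{OPT}(\kappa)$. It then suffices to find a $\beta(\rho)$-competitive random profile for each distribution on admissible vectors.

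Fix such a distribution, with means $\mu_u$. For each $\kappa$, choose an optimum with disjoint sets $O_u$, and let $x_{u,v}=\Pr[v\in O_u]$. Then
$$\sum_ux_{u,v}\le1,\qquad\sum_vx_{u,v}\le\mu_u,\qquad\sum_{u,v}x_{u,v}=\mathbb E\,\mathrm{OPT}(\kappa).$$
Put $b_{u,\ell}=\min(1,(\mu_u-\ell+1)_+)$, so that $\sum_{\ell\le c}b_{u,\ell}=\min(c,\mu_u)$ for every positive integer $c$. Join each friend $v\in C_u$ to position $(u,\ell)$ with weight $x_{u,v}b_{u,\ell}/\mu_u$. This is a fractional bipartite matching, and hence the mean of a random matching.

List the matched friends of each AP in the order of their positions. Skipping empty positions only moves entries forward, and no friend appears twice. The expected spread is therefore at least
$$\sum_{u,v}x_{u,v}\,\frac{\mathbb E\min(\kappa_u,\mu_u)}{\mu_u}\ge\beta(\rho)\,\mathbb E\,\mathrm{OPT}(\kappa),$$
by Lemma 3.1 applied to $\kappa_u/k_u$. □

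**Proof of Theorem 6.4.** (i) We may assume $\epsilon<1$. Let $\delta=\epsilon/6$, and apply Proposition 6.3 with $c=\ln(1/\delta)$ and error $\delta/2$. Instances with $t<c/\delta$ can be decided by enumeration, so assume $t\ge c/\delta$. For $x\le ct$,
$$e^{-x/t}-(1-1/t)^x\le x\big(e^{-1/t}-1+1/t\big)\le\frac x{2t^2}\le\frac\delta2.$$
For $x>ct$, we have $h(x/t)+\delta\ge1$. Thus a No instance satisfies the hypothesis of Lemma 6.1(ii) with $\varphi=h$.

Form the lift with $D=\lceil1/\delta\rceil$. Represent each set by one passive node, and each element by $\lceil|\mathcal F|/\delta\rceil$ passive nodes. Add edges of probability 1 from each set to the nodes of its elements. Since $q$, $\mu$ and $D$ are constants, the graph has polynomial size. If $H$ is the number of element nodes, then there are at most $\delta H$ set nodes.

For a profile $\pi$, let $V(\pi)$ be the average of $\sigma(S(\pi,\kappa))/H$ over the $qD$ scenarios. This value is at most 2 and can be computed exactly in polynomial time.

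In a No instance, Lemma 6.1(ii) gives $V(\pi)\le r(X)+3\delta=r(X)+\epsilon/2$ for every $\pi$. In a Yes instance, Lemma 6.1(i) gives $\mathrm{OPT}(\kappa)\ge H$ in every scenario. An $(r(X)+\epsilon)$-competitive algorithm then has $\mathbb EV(\pi)\ge r(X)+\epsilon$.

Run the algorithm, and accept if $V(\pi)$ exceeds a fixed rational number between $r(X)+\epsilon/2$ and $r(X)+3\epsilon/4$. A No instance is never accepted. Since $V\le2$, a Yes instance is accepted with probability at least $\epsilon/8$. Repetition gives NP = RP.

(ii) By continuity, some law $X$ on $\{k,K\}$ with rational probabilities has $r(X)\le\alpha(K/k)+\epsilon/2$. An $(\alpha(K/k)+\epsilon)$-robust algorithm is $(r(X)+\epsilon/2)$-competitive whenever all capacities have law $X$. This contradicts part (i). □
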